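# Convergence and false limits of modified inertial Mann algorithms for the Weiszfeld mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and viscosity algorithms have been run on the Weiszfeld mapping of the Fermat–Weber problem, although this mapping is not nonexpansive. We determine what they compute. The iterates always converge, either to the Fermat–Weber point or to a data point. For the usual parameters, a non-optimal data point occurs as a limit if the anchor lies inside an explicit circular cone, and never if it lies outside. A second explicit angle separates basins with interior points from basins of measure zero. In particular, Halpern's iteration, started and anchored at the centroid, fails on an open set of five-point problems. For $m$ random data points in $\mathbb R^d$, the number of false limits has mean $O(m^{2-d})$, and in the plane it has an explicit Poisson limit.

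**Keywords:** Halpern algorithm, Viscosity algorithm, Inertial algorithm, Weiszfeld mapping, Basin of attraction

**MSC:** 47J26, 90B85, 37E05, 60F05

## 1. Introduction-Preliminaries

Let $A=\{a_1,\dots,a_m\}\subset\mathbb R^d$ be a set of distinct, non-collinear *data points* with weights $\omega_i>0$. The Fermat–Weber problem asks for the unique minimizer $x^*$ of $F(x)=\sum_i\omega_i\|x-a_i\|$. The Weiszfeld mapping [1] is defined by $Ta=a$ for $a\in A$, and otherwise by
$$
Tx=\frac1{L(x)}\sum_{i}\frac{\omega_ia_i}{\|x-a_i\|}=x-\frac{\nabla F(x)}{L(x)},\qquad L(x)=\sum_i\frac{\omega_i}{\|x-a_i\|}.
$$
The basic convergence result is due to Kuhn.

**Theorem 1.1** ([2]). *If no iterate $T^nx_0$ belongs to $A$, then $T^nx_0\to x^*$.*

Non-optimal data points repel nearby iterates, so the Picard iteration can fail only by landing exactly on one. The exceptional starting points are studied in [3–6]. Ostresh [7] and Vardi and Zhang [8] removed the failure by redefining $T$ on $A$. See [9] for a survey.

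For nonexpansive mappings, strong convergence is commonly obtained by adding a vanishing pull towards an *anchor* $u$, or towards the value of a contraction $f$; see Halpern [10], Moudafi [11] and Kim and Xu [12]. In 2020, Tan, Zhou and Li [13] considered the inertial version
$$
\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\
x_{n+1}=\nu_nf(x_n)+(1-\nu_n)y_n,\qquad n\ge0 .
\end{cases}\tag{1.1}
$$
For nonexpansive $T$ and $f\equiv u$, the limit stated there is the fixed point nearest to $u$. In their Example 3.3, algorithm (1.1) is run on the Weiszfeld mapping. Mann-type algorithms had been applied to the same problem earlier by Kanzow and Shehu [14].

The Weiszfeld mapping, however, has the non-convex fixed point set $A\cup\{x^*\}$. It is therefore covered neither by the nonexpansive theory nor by its quasi-nonexpansive extensions, such as [15]. Moreover, the fixed point nearest to $u$ is often a non-optimal data point. This raises the question of this paper: *which fixed point of the Weiszfeld mapping does (1.1) select?*

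We show that the answer depends on the position of the anchor relative to one cone at each data point. An anchor outside these cones removes all exceptional starting points (Theorem 2.1). An anchor inside a cone can make a repelling data point attract an open set of starting points, and redefining $T$ on $A$ does not release the trapped orbits (Theorem 2.2). For random planar data, the probability of lying in such a cone does not vanish as $m\to\infty$ (Theorem 2.3). To our knowledge, these phenomena have not been described before.

For $a=a_j$ we write
$$
\omega_a=\omega_j,\qquad R_a=\sum_{i\ne j}\omega_i\frac{a-a_i}{\|a-a_i\|},\qquad \rho_a=\frac{\|R_a\|}{\omega_a}.
$$
We denote closed balls by $B(x,r)$ and use the following facts.

1. $\partial F(a)=B(R_a,\omega_a)$. Hence $a\neq x^*$ if and only if $\rho_a>1$.
2. For $a\ne x^*$, the set $K_a=\{tp:t\ge0,\ p\in\partial F(a)\}$ is the closed circular cone with axis $R_a$ and half-angle $\arcsin(1/\rho_a)$.
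3. $u-a\in K_a$ if and only if $a$ minimizes $tF+\frac12\|\cdot-u\|^2$ for some $t\geq 0$, that is, $a$ lies on the proximal path of $u$. In that case $F(a)\le F(u)$.

**Lemma 1.1** (see [2, 9]).

(i) *For $a=a_j$ and $a+y\notin A\setminus\{a\}$,*
$$
T(a+y)-a=\frac{\|y\|\,P(y)}{\omega_a+\|y\|\,Q(y)},\quad P(y)=\sum_{i\ne j}\frac{\omega_i(a_i-a)}{\|a+y-a_i\|},\quad Q(y)=\sum_{i\ne j}\frac{\omega_i}{\|a+y-a_i\|}.\tag{1.2}
$$
*In particular, $T(a+y)-a=-\|y\|R_a/\omega_a+O(\|y\|^2)$.*

(ii) *$T$ is continuous and bounded, and $\operatorname{Fix}(T)=A\cup\{x^*\}$.*

(iii) *$F(Tx)\le F(x)-\frac12L(x)\|Tx-x\|^2$ for $x\notin A$.*

The next lemma is a form of the classical fact that a Cantor repeller with nonpositive Schwarzian derivative is hyperbolic and has measure zero; see [16].

**Lemma 1.2.** *Let $g:\mathbb R\to\mathbb R$ be convex with a unique minimum point. Away from this point, let $g$ be $C^3$ with $2g'g'''\le3(g'')^2$. Suppose that $s'<s_+$, $g(s')=g(s_+)=s_+$ and $\min g<s'$. Put $I=[s',s_+]$. Then $g^{-k}(I)$ consists of $2^k$ disjoint intervals $I_w\subset I$, $w\in\{0,1\}^k$, each mapped diffeomorphically onto $I$ by $g^k$, and*
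$$
\sum_w\Big(\min_{I_w}|(g^k)'|\Big)^{-1}\to0\qquad(k\to\infty).
$$

*Proof.* The two inverse branches $\varphi_0,\varphi_1$ of $g$ are defined on $(\min g,\infty)$. They map $I$ onto two subintervals separated by a gap. Thus $I_w=\varphi_w(I)$, where $\varphi_w$ is a composition of $k$ branches.

By convexity, $g(s)>s$ for $s>s_+$. Take $\alpha\in(\min g,s')$ and $\beta>s_+$ close to $s_+$. Both branches map $J=(\alpha,\beta)$ into a compact subset of $J$.

A diffeomorphism between bounded open intervals with nonpositive Schwarzian derivative does not decrease their hyperbolic metrics [16, Chapter IV]. Here the metric of $J$ is $(\beta-\alpha)\,ds/((s-\alpha)(\beta-s))$. The inclusions $\varphi_i(J)\subset J$ contract these metrics uniformly. Hence $\max_I|\varphi_w'|$ decays geometrically in $k$, uniformly in $w$.

Since $\log|\varphi_i'|$ is Lipschitz on $I$, it follows that $\max_I|\varphi_w'|\le C\min_I|\varphi_w'|$, with $C$ independent of $w$ and $k$. The image of the gap therefore occupies a fixed proportion of each $I_w$, so $\sum_w|I_w|\to0$. Finally, $\max_I|\varphi_w'|\le C|I_w|/|I|$. ∎

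## 2. Halpern and viscosity algorithms for the Weiszfeld mapping

In this section we first identify the possible limits of (1.1). We then decide which of them occur, and finally count them for random data.

**Theorem 2.1.** *Let $f:\mathbb R^d\to\mathbb R^d$ be a contraction, possibly constant. Let $\{x_n\}$ be generated by (1.1) from arbitrary $x_{-1},x_0$, with $\nu_n,\psi_n\in[0,1]$. Assume:*

* (D1) $\nu_n\to0$ *and* $\sum_n\nu_n=\infty$;
* (D2) $\|w_n-x_n\|=o(\nu_n)$;
* (D3) $\limsup_n\psi_n<1$.

*Then $\{x_n\}$ converges. Its limit is $x^*$ or a data point $a\ne x^*$ with $f(a)-a\in K_a$.*

*Proof.* Since $T$ is bounded and $f$ is a contraction, (D2) and (D3) give $\|x_{n+1}\|\le b\|x_n\|+C$ for some $b<1$ and all large $n$. Hence all three sequences are bounded, and $w_{n+1}-y_n\to0$. The function $F$ is convex and Lipschitz, and $L$ has a positive lower bound on bounded sets. Lemma 1.1(iii) thus gives $c>0$ with
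$$
F(w_{n+1})\le F(w_n)-c\|Tw_n-w_n\|^2+o(1).\tag{2.1}
$$

We use a standard level-crossing argument. If $F(w_n)$ did not converge, there would be an interval $[\alpha,\beta]$, $\alpha<\beta$, strictly between its lower and upper limits and disjoint from the finite set $F(\operatorname{Fix}(T))$. On the compact set $F^{-1}([\alpha,\beta])$, the residual $\|Tx-x\|$ has a positive minimum. By (2.1), for large $n$ the inequality $F(w_n)\le\beta$ implies $F(w_{n+1})\le\beta$. This is a contradiction.

So $F(w_n)$ converges, and (2.1) yields $Tw_n-w_n\to0$. Then $w_{n+1}-w_n\to0$, and all cluster points of $\{w_n\}$ lie in the finite set $\operatorname{Fix}(T)$. Hence $\{w_n\}$ and $\{x_n\}$ converge to a common fixed point.

Suppose that the limit is $a\in A\setminus\{x^*\}$ and that $v=f(a)-a\notin K_a$. Then $v\ne 0$, and the ray $\{tv:t\ge0\}$ misses the ball $\partial F(a)$. By separation there is a vector $\ell$ with $\langle \ell,v\rangle\ge0>\max_{p\in\partial F(a)}\langle \ell,p\rangle$. After adding a small multiple of $v$ to $\ell$, we may assume $\langle \ell,v\rangle>0$.

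As $x\to a$, the distance from $\nabla F(x)$ to $\partial F(a)$ tends to zero. Hence $\langle \ell,Tx-x\rangle\ge0$ on a neighborhood of $a$, including at $a$ itself. From
$$
x_{n+1}-x_n=\nu_n(f(x_n)-x_n)+(1-\nu_n)(w_n-x_n)+(1-\nu_n)(1-\psi_n)(Tw_n-w_n)
$$
we get $\langle \ell,x_{n+1}-x_n\rangle\ge\frac12\langle \ell,v\rangle\nu_n$ for large $n$. By (D1), this contradicts boundedness. ∎

**Remark 2.1.** Conditions (D1) and (D2) are those of [13]. Some condition like (D3) is needed, since $T$ plays no role when $\psi_n=1$. For $f\equiv u$, the algorithm solves the problem from *every* starting point, data points included, provided that the proximal path of $u$ meets no non-optimal data point.

For the converse we specify the parameters as follows.

* (K1) $f(x)=u+\kappa x$ with $0\le\kappa<1$, and $x_{-1}=x_0$.
* (K2) $\nu_n,\psi_n\in(0,1)$, (D1) holds, $\nu_{n+1}/\nu_n\to1$, and $\psi_n\to\psi\in[0,1)$.
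* (K3) $\delta_n=\min\{\eta_n,\ \xi_n/\|x_n-x_{n-1}\|\}$ when $x_n\neq x_{n-1}$, where $\eta_n\ge0$ and $0\le\xi_n=o(\nu_n)$ are given.

These conditions include both algorithms tested in [13, Example 3.3], with indices counted from $n=1$. The *basin* of $a$ is $\mathcal B(a)=\{x_0:x_n\to a\}$. We call $a\in A\setminus\{x^*\}$ a *false limit* if $\mathcal B(a)\ne\emptyset$.

Fix $a\in A\setminus\{x^*\}$ and put
$$
\rho=\rho_a,\qquad \mu=(1-\psi)\rho,\qquad \mu_0=1+\sqrt{1+\psi^2},\qquad \theta^+=\arcsin(1/\rho).
$$
Let $\theta^-=-\infty$ if $\mu<\mu_0$, and $\theta^-=0$ if $\mu=\mu_0$. If $\mu>\mu_0$, define the acute angle $\theta^-$ by
$$
\cot\theta^-=\rho\cosh\beta_*-\sinh\beta_*,\qquad \beta_*=2\operatorname{artanh}\frac{2\mu}{\mu^2-\psi^2}-\operatorname{artanh}\frac\psi\mu .
$$
For $\psi=0$ and $\rho\geq2$, this reads $\tan\theta^-=(\rho^2-4)/\rho^3$.

**Theorem 2.2.** *Assume (K1)–(K3). Let $v=f(a)-a\ne0$, and let $\theta\in[0,\pi]$ be the angle between $v$ and $R_a$. Then $\theta^-<\theta^+$, and the following hold.*

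(i) *If $\theta>\theta^+$, then $\mathcal B(a)=\emptyset$.*

(ii) *If $\theta<\theta^+$, then $\mathcal B(a)\neq\emptyset$.*

(iii) *If $\theta^-<\theta<\theta^+$, then $\mathcal B(a)$ has nonempty interior.*

(iv) *If $\theta<\theta^-$ and $\delta_n\equiv0$, then $\mathcal B(a)$ has Lebesgue measure zero.*

*Proof.* Part (i) follows from Theorem 2.1. From now on let $\theta<\theta^+$.

**Step 1: rescaling.** Put $\lambda=1-\psi$, $\sigma=\sin\theta$, $e=-R_a/\|R_a\|$ and $h_n=\nu_n\|v\|/\lambda$. Write
$$
x_n=a+h_nz_n,\qquad \frac v{\|v\|}=-(\cos\theta)e+\zeta^*,
$$
where $\zeta^*\perp e$ and $\|\zeta^*\|=\sigma$. We identify $z=se+\zeta$, $\zeta\perp e$, with $(s,\zeta)$. By (1.2), (K2) and (K3),
$$
z_{n+1}=G(z_n)+o(1),\qquad G(s,\zeta)=\Big(\psi s+\mu\sqrt{s^2+\|\zeta\|^2}-\lambda\cos\theta,\ \ \psi\zeta+\lambda\zeta^*\Big).\tag{2.2}
$$
The error is uniform for $z_n$ in a bounded set, whatever the value of $x_{n-1}$. The second component of $G$ contracts towards $\zeta^*$. On the invariant line $\zeta=\zeta^*$, the map $G$ acts by the convex function
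$$
g(s)=\psi s+\mu\sqrt{s^2+\sigma^2}-\lambda\cos\theta .
$$
We also record that
$$
x_{n+1}=c_nx_n+E_n(x_n,x_{n-1}),\qquad c_n=\kappa\nu_n+(1-\nu_n)\psi_n>0,\tag{2.3}
$$
where each $E_n$ is continuous and bounded. This holds because $T$ and the inertial term in (K3) are continuous and bounded.

**Step 2: the two angles.** The function $g(s)-s=\lambda(\rho\sqrt{s^2+\sigma^2}-s-\cos\theta)$ is convex and coercive. Its minimum is attained at $\sigma/\sqrt{\rho^2-1}$ and equals $\lambda(\sigma\sqrt{\rho^2-1}-\cos\theta)$, which is negative because $\theta<\theta^+$. Thus $g$ has exactly two fixed points $s_-<s_+$, with $s_+>0$ and $g'(s_+)>1$.

If $\mu\le\psi$, then $g$ is nondecreasing and $\theta^-=-\infty$. If $\mu>\psi$, there is a unique $s'<s_+$ with $g(s')=s_+$. We claim that in this case
$$
\min g-s'\ \text{ has the sign of }\ \theta-\theta^- .\tag{2.4}
$$
Put $q=\sqrt{\mu^2-\psi^2}$, and note that $2\mu-q^2$ has the sign of $\mu_0-\mu$. If $\theta=0$, then $g$ is piecewise linear and
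$$
\min g-s'=\frac{\lambda(2\mu-q^2)}{(\mu-\psi)(\mu+\psi-1)},
$$
which proves (2.4).

If $\theta>0$, put $\alpha=\operatorname{artanh}(\psi/\mu)$. Then
$$
g(\sigma\sinh\beta)=q\sigma\cosh(\beta+\alpha)-\lambda\cos\theta .
$$
Hence $s_+=\sigma\sinh\beta_+$ and $s'=-\sigma\sinh(\beta_++2\alpha)$, where $\beta_+$ is the larger root of $\chi(\beta):=\rho\cosh\beta-\sinh\beta=\cot\theta$. With $b=\beta_++\alpha>0$, we obtain
$$
\min g-s'=(\min g-g(s_+))+(s_+-s')=q\sigma\sinh b\,\Big(\frac{2\mu}{q^2}-\tanh\frac b2\Big).
$$
This is positive if $\mu\le\mu_0$, and it has the sign of $\beta_*-\beta_+$ if $\mu>\mu_0$.

In the latter case, $2\mu/q^2\geq 2/\mu$ exceeds both $\psi/\mu$ and $1/\rho$. Hence $\beta_*$, like $\beta_+$, is larger than $\operatorname{artanh}(1/\rho)$. At that point $\chi$ attains its minimum $\cot\theta^+$, and beyond it $\chi$ is strictly increasing. This proves (2.4) and $\theta^-<\theta^+$.

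**Step 3: proof of (iii).** We find a compact interval $J=[j_1,j_2]$ with $g(J)\subset\operatorname{int}J$. If $\mu\le\psi$, take $j_1<s_-<j_2<s_+$. If $\mu>\psi$, use (2.4) to take $j_1\in(s',\min g)$, and then take $j_2\in(\max\{g(j_1),s_-\},s_+)$. In the second case $g>j_1$ everywhere. Also $g<j_2$ at both ends of $J$, and hence on $J$ by convexity.

For small $\varepsilon>0$, $G$ maps $V=J\times B(\zeta^*,\varepsilon)$ into its interior. By (2.2), there is $N$ such that $z_n\in V$ implies $z_{n+1}\in V$ for all $n\ge N$. Every orbit with $x_N\in a+h_NV$ therefore converges to $a$.

By (2.3), the map $x_0\mapsto x_N$ is a positive multiple of the identity plus a bounded continuous map. It is surjective by Brouwer's theorem. The preimage of $a+h_N\operatorname{int}V$ is thus a nonempty open subset of $\mathcal B(a)$.

**Step 4: proof of (ii).** We use the Lyapunov–Perron idea of solving backwards in the expanding direction. Let $V'=[s_+-\varepsilon,s_++\varepsilon]\times B(\zeta^*,\varepsilon^2)$ and
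$$
\mathcal X=\prod_{0\le n<N}B(0,M_n)\times\prod_{n\ge N}(a+h_nV').
$$
This set is convex and compact in the product topology. For $(x_n)\in\mathcal X$, put $x_{-1}=x_0$ and let $\tilde x_{n+1}$ be the right-hand side of the recursion in (2.3). Denote its rescaled coordinates by $(\tilde s_{n+1},\tilde\zeta_{n+1})$. Define a new sequence $(\hat x_n)$ by
$$
\hat x_n=\frac{x_{n+1}-E_n(x_n,x_{n-1})}{c_n}\qquad(n<N),
$$
$$
\hat s_n=s_n+\frac{s_{n+1}-\tilde s_{n+1}}{g'(s_+)},\qquad \hat\zeta_N=\zeta^*,\qquad\hat\zeta_{n+1}=\tilde\zeta_{n+1}\qquad(n\ge N).
$$
Since $G$ is smooth near $(s_+,\zeta^*)$, (2.2) gives, for $n\ge N$,
$$
|\hat s_n-s_+|\le\frac{\varepsilon+O(\varepsilon^2)+o(1)}{g'(s_+)},\qquad\|\hat\zeta_{n+1}-\zeta^*\|\le\psi\varepsilon^2+o(1).
$$
Choose $\varepsilon$ small, then $N$ large, and then $M_{N-1},\dots,M_0$ successively large. The map $(x_n)\mapsto(\hat x_n)$ then sends $\mathcal X$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. This fixed point satisfies $x_{n+1}=\tilde x_{n+1}$ for all $n$, so it is an orbit of (1.1). It converges to $a$.

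**Step 5: proof of (iv).** Now $\mu>\mu_0\ge1+\psi$, and $\min g<s'$ by (2.4). Lemma 1.2 applies: $g$ is piecewise linear if $\sigma=0$, and otherwise, at $s=\sigma\sinh\beta$,
$$
2g'g'''-3(g'')^2=-\frac{3\mu(\mu\cosh2\beta+\psi\sinh2\beta)}{\sigma^2\cosh^6\beta}<0 .
$$
Fix $k$ and numbers $l_w>0$ with $\sum_wl_w<1$ and $|(g^k)'|>1/l_w$ on $I_w$.

Consider an orbit converging to $a$. Since $\mu-\psi>1$, (1.2) gives $\|z_{n+1}\|\ge\mu'\|z_n\|-C$ for some $\mu'>1$ and all large $n$. If $\{z_n\}$ were unbounded, it would grow geometrically. This is impossible, because $h_nz_n\to0$ and $h_{n+1}/h_n\to1$.

So $\{z_n\}$ is bounded, and (2.2) gives $\zeta_n\to\zeta^*$ and $s_{n+1}=g(s_n)+o(1)$. The cluster set $\Sigma$ of $\{s_n\}$ satisfies $g(\Sigma)\subset\Sigma$. In particular $g(\max\Sigma)\le\max\Sigma$, so $\max\Sigma\le s_+$. It follows that $\Sigma\subset\{g\le s_+\}=I$, and then that $\Sigma\subset\bigcup_wI_w$.

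Since $\delta_n=0$, we can write $z_{n+1}=G_n(z_n)$. By (1.2), $G_n\to G$ in $C^1$ on compact sets not containing $0$. The first $k-1$ images under $G$ of the segments $I_w\times\{\zeta^*\}$, and the segments themselves, avoid $0$. For $\sigma=0$ this holds because $g(0)\notin I$. Hence $\Gamma_n=G_{n+k-1}\circ\dots\circ G_n$ converges to $G^k$ in $C^1$ near these segments.

Write $\Gamma_n=(\Gamma_n^1,\Gamma_n^2)$. There are $C,\varepsilon>0$, bounded convex open neighborhoods $U_w$ of the segments, and $N$, such that on $U_w$ and for $n\ge N$,
$$
|\partial_s\Gamma_n^1|\ge\frac1{l_w}+C\varepsilon,\quad\|\partial_\zeta\Gamma_n^1\|\le C,\quad\|\partial_s\Gamma_n^2\|\le\frac{1-\psi}2\,\varepsilon,\quad\|\partial_\zeta\Gamma_n^2\|\le\frac{1+\psi}2 .
$$
Let $\Delta$ denote the difference between values at two points of $U_w$. Integrating along the segment between them gives
$$
\|\Delta\zeta\|\le\varepsilon|\Delta s|\quad\Longrightarrow\quad|\Delta\Gamma_n^1|\ge|\Delta s|/l_w\ \text{ and }\ \|\Delta\Gamma_n^2\|\le\varepsilon|\Delta\Gamma_n^1|.\tag{2.5}
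$$

For $n\ge N$, let $Z_n$ be the Borel set of values $z_n$ for which $z_{n+ik}\in\bigcup_wU_w$ for all $i\ge0$. Take two points of $Z_n$ on a line parallel to $e$, and suppose that both orbits visit $U_{w_1},\dots,U_{w_j}$ at the first $j$ of these times. By (2.5), their distance is at most $C'l_{w_1}\cdots l_{w_j}$. Hence $Z_n$ meets the line in a set of length at most $C'(\sum_wl_w)^j$ for every $j$. By Fubini's theorem, $Z_n$ is null.

Every orbit converging to $a$ has $z_n\in Z_n$ for some $n\geq N$. It remains to see that preimages of null sets under each map $x_n\mapsto x_{n+1}$ are null. This map is real-analytic on the connected set $\mathbb R^d\setminus A$. Its derivative tends to $c_n\mathrm{Id}$ at infinity, because the coefficients $\omega_i/(L(x)\|x-a_i\|)$ of $T$ have gradients $O(1/\|x\|)$. Its Jacobian therefore vanishes only on a null set, and elsewhere it is a local diffeomorphism. This completes the proof. ∎

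**Remark 2.2.**

(i) If $\theta>0$, we can take $\varepsilon<\sigma$ in Step 3. For large $N$, the trapped orbits then satisfy $w_n\notin A$ for all $n\ge N$. No redefinition of $T$ on $A$ releases them. They also satisfy $\|Tx_n-x_n\|=O(\nu_n)$, so a residual test accepts the false limit.

(ii) With equal weights, $\rho<m-1$. Thus $\theta^-=-\infty$ whenever $(1-\psi)(m-1)\le2$. For a triangle, every anchor in the interior of $a+K_a$ gives $a$ a basin with interior points.

(iii) The condition $\nu_{n+1}/\nu_n\to1$ cannot be dropped, and violating it gives a remedy. In Theorem 2.1 let $\psi_n\to0$, and take $\nu_n=n^{-1/2}$ for squares $n\ge4$ and $\nu_n=2^{-n-1}$ otherwise. Then $a\neq x^*$ can be a limit only if $v=f(a)-a$ is a nonnegative multiple of $R_a$.

Indeed, suppose that $x_n\to a$ and that $v$ is not such a multiple. By (1.2), $x_{n+1}-a=\nu_n(v+o(1))+t_n(e+o(1))$ with $t_n\ge0$. Hence $\|x_{n+1}-a\|\ge cn^{-1/2}$ at large squares $n$. During the next $2\sqrt n$ steps, $\|x_{i+1}-a\|\ge\rho'\|x_i-a\|-C2^{-i}$ with a fixed $\rho'>1$. This contradicts $x_n\to a$.

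We now count false limits for random data. Let $a_1,a_2,\dots$ be independent points of $\mathbb R^d$, $d\ge2$, with a common bounded, compactly supported density $p$, and let all weights be $1$. The function $\Phi(x)=\mathbb E\|x-a_1\|$ is $C^2$ with positive definite Hessian. Fix $u\in\mathbb R^d$. Let $r_0$ be the distance from $u$ to the minimizer of $\Phi$, and let $\gamma(r)$ be the minimizer of $\Phi$ on $B(u,r)$.

**Theorem 2.3.** *Assume (K1)–(K3) with $f\equiv u$. Let $X_m$ be the number of false limits for the data $a_1,\dots,a_m$.*

(i) $\mathbb EX_m=O(m^{2-d})$.

(ii) *Let $d=2$, and let $p$ be continuous at $\gamma(r)$ for almost every $r\in(0,r_0)$. Then $X_m$ converges in distribution to the Poisson law with mean*
$$
\Lambda=\int_0^{r_0}\frac{2p(\gamma(r))}{H(r)}\,dr,\qquad H(r)=\langle\nabla^2\Phi(\gamma(r))\tau_r,\tau_r\rangle+\frac{\|\nabla\Phi(\gamma(r))\|}r,
$$
*where $\tau_r$ is a unit vector orthogonal to $\gamma(r)-u$.*

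*Proof.* If $\theta=\theta^+$ at $a_j$, then the component of $R_{a_j}$ orthogonal to $u-a_j$ has length $1$. Given $a_j$, this component has an absolutely continuous law, so the event has probability zero. By Theorem 2.2, almost surely $X_m$ counts the $a_j\ne x^*$ with $u-a_j\in K_{a_j}$. Call such points *bad*.

Fix $k\ge1$. We estimate the $k$-th factorial moment of $X_m$. Put $\Phi_m(x)=\frac1m\sum_{k<i\le m}\|x-a_i\|$, and let $D=B(u,r_D)$ contain the support of $p$.

**Step 1: a uniform bound.** Choose three small balls of positive probability such that every line has distance at least $c_1>0$ from one of them. Outside an event of exponentially small probability, each ball contains at least $c_2m$ of the points $a_{k+1},\dots,a_m$. Along a line at distance $h>0$ from $b$, the second derivative of $\|x-b\|$ is $h^2/\|x-b\|^3$. Hence, for some $c>0$, the event $\Omega_m$ that $\Phi_m$ is $c$-strongly convex on $D$ fails with exponentially small probability.

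For $0<r\le r_D$, let $W_m(r)$ be the set of $x\notin\{a_{k+1},\dots,a_m\}$ such that $\|x-u\|=r$ and
$$
\|\nabla\Phi_m(x)+t(x-u)\|\le k/m\quad\text{for some }t\ge0 .\tag{2.6}
$$
If $j\le k$ and $a_j$ is bad, then $a_j\in W_m(\|a_j-u\|)$. For $x,x'\in W_m(r)$ with multipliers $t,t'$, we have $\langle t(x-u)-t'(x'-u),x-x'\rangle\ge0$. Strong convexity thus gives
$$
\operatorname{diam}W_m(r)\le 2k/(cm)\quad\text{on }\Omega_m.\tag{2.7}
$$
So $W_m(r)$ has surface measure $O(m^{1-d})$ on $\Omega_m$, uniformly in $r$. Taking $k=1$ and integrating over $r$ gives $\mathbb P(a_1\text{ is bad})=O(m^{1-d})$. This proves (i).

**Step 2: localization.** Let $d=2$ and $\varepsilon_m=m^{-2/5}$. Fix $r$ and write $\gamma=\gamma(r)$. For $x\in W_m(r)$, we have $\langle x-u,x-\gamma\rangle\ge0$ and $\langle\nabla\Phi(\gamma),x-\gamma\rangle\ge0$. Together with (2.6), this gives on $\Omega_m$
$$
c\|x-\gamma\|\le k/m+\|\nabla\Phi_m(\gamma)-\nabla\Phi(\gamma)\|.
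$$
The right-hand side is $O(m^{-1/2})$ in probability. If $r>r_0$, then $W_m(r)$ is therefore empty with probability tending to $1$.

If $r<r_0$, parametrize the circle of radius $r$ about $u$ by arc length as $x(t)$, with $x(0)=\gamma$. With probability tending to $1$, $W_m(r)$ lies in the arc $|t|\le\varepsilon_m$.

**Step 3: derivatives on the arc.** The Hessian $M(y)$ of the Euclidean norm satisfies
$$
\|M(y)\|\le\frac1{\|y\|},\qquad\|M(y)-M(y')\|\le\frac{5\|y-y'\|}{\|y\|\,\|y'\|}.
$$
The $m^{-7/10}$-neighborhood of the arc has area $O(m^{-11/10})$. With probability tending to $1$, it contains no data point. In that case, for all $x$ on the arc,
$$
\|\nabla^2\Phi_m(x)-\nabla^2\Phi_m(\gamma)\|\le\frac1m\sum_{k<i\le m}\Big(2m^{7/10}\mathbf 1_{\{\|a_i-\gamma\|\le2\varepsilon_m\}}+\frac{10\,\varepsilon_m}{\|a_i-\gamma\|^2}\mathbf 1_{\{\|a_i-\gamma\|>2\varepsilon_m\}}\Big).
$$
The right-hand side has mean $O(m^{-1/10}+\varepsilon_m\log m)$.

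By the law of large numbers at $\gamma$, and integration along the arc, $\nabla^2\Phi_m\to\nabla^2\Phi(\gamma)$ and $\nabla\Phi_m\to\nabla\Phi(\gamma)$ uniformly on the arc, in probability. The vector $\nabla\Phi(\gamma)$ is a positive multiple of $u-\gamma$. Thus $\phi_r(t)=\Phi_m(x(t))$ satisfies, in probability,
$$
\phi_r'(0)/\varepsilon_m\to0,\qquad\sup_{|t|\le\varepsilon_m}|\phi_r''(t)-H(r)|\to0.\tag{2.8}
$$

**Step 4: factorial moments.** Condition on $a_{k+1},\dots,a_m$ and define
$$
Y_m(r_1,\dots,r_k)=\mathbf 1_{\Omega_m}\,m^k\int\mathbf 1_{\{a_1,\dots,a_k\text{ are bad}\}}\prod_{j\le k}p(a_j)\,dt_1\cdots dt_k .
$$
Here $a_j$ runs over the circle of radius $r_j$ about $u$, with arc length $t_j$. By (2.7), $Y_m$ is uniformly bounded. By Step 2, $Y_m\to0$ in probability if some $r_j>r_0$.

Let $r_1,\dots,r_k<r_0$ be distinct, with $p$ continuous at each $\gamma(r_j)$. With probability tending to $1$, only the arcs of Step 2 contribute, and on them $\langle R_{a_j},u-a_j\rangle$ is positive and of order $m$. Then $a_j$ is bad exactly when the tangential component of $R_{a_j}$ has modulus at most $1$. This condition reads
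$$
|m\phi_{r_j}'(t_j)+b_j+o(1)|\le1 .
$$
The constant $b_j$ is the tangential component of the sum of the unit vectors from $\gamma(r_i)$ to $\gamma(r_j)$, over $i\le k$, $i\ne j$. The error is uniform on the arcs.

By (2.8), the set of admissible $(t_1,\dots,t_k)$ lies between two boxes whose sides are $(2+o(1))/(mH(r_j))$, in probability. Hence $Y_m\to\prod_j2p(\gamma(r_j))/H(r_j)$ in probability. Exchangeability and bounded convergence give
$$
\mathbb E[X_m(X_m-1)\cdots(X_m-k+1)]=(1+o(1))\int_{(0,r_D)^k}\mathbb EY_m\,dr_1\cdots dr_k+o(1)\to\Lambda^k .
$$
These limits are the factorial moments of the Poisson law with mean $\Lambda$, which is determined by its moments. This proves (ii). ∎

## 3. Numerical examples

The following examples are evaluated analytically and do not rely on computer experiments.

**Example 3.1.** Let $A=\{0,10\}^3$ with unit weights, as in [13, Example 3.3]. Then $x^*=(5,5,5)$, each $R_a$ is a positive multiple of $a-x^*$, and $\rho_a=1+\sqrt3+\sqrt6$.

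If $u\in(0,10)^3$, then $\langle u-a,R_a\rangle<0$ at every vertex. By Theorem 2.1, the Halpern version converges to $x^*$ from every starting point. This justifies the experiment of [13]. The limit need not be the nearest fixed point, as $u=(1,1,1)$ shows.

For $f(x)=0.9x$ we have $\langle f(a)-a,R_a\rangle<0$ at every vertex $a\ne0$. The only false limit is the origin, which is reached from $x_{-1}=x_0=0$.

For anchors outside the cube and $\psi=0$, the two angles of Theorem 2.2 are $\theta^-\approx9.3^\circ$ and $\theta^+\approx11.1^\circ$.

**Example 3.2.** Take unit weights and
$$
a_1=(0,0),\quad a_2=(-18,0),\quad a_3=(5,0),\quad a_4=(4,3),\quad a_5=(4,-3).
$$
Then $x^*=(4-\sqrt3,0)$, and the centroid is $u=(-1,0)$. Consider the standard Halpern iteration
$$
x_0=u,\qquad x_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Tx_n .
$$
For $|t|\le1$, (1.2) gives $T(t,0)=(r(t)|t|,0)$ with $r(t)=P_1(t)/(1+|t|Q(t,0))$, where
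$$
P_1(t)=-\frac{18}{18+t}+\frac5{5-t}+\frac8{\sqrt{(4-t)^2+9}}=tQ(t,0)+\frac{2(4-t)}{\sqrt{(4-t)^2+9}} .
$$
The first expression is at least $-\frac{18}{17}+\frac56+\frac8{\sqrt{34}}>0$. The second is at most $2+|t|Q(t,0)$. So $0<r(t)\le2$.

Write $x_n=(s_n/(n+1),0)$. Then $s_0=-1$ and
$$
s_{n+1}=-1+r\Big(\frac{s_n}{n+1}\Big)|s_n| .
$$
By induction, $|s_n|\le1$. Thus $\|x_n-a_1\|\le1/(n+1)$, and the iteration converges to the non-optimal point $a_1$.

By contrast, $Tu$ lies strictly between $a_1$ and $x^*$, so $F(Tu)<F(a_1)=\min_AF$. By Lemma 1.1(iii) and Theorem 1.1, Weiszfeld's iteration from $u$ converges to $x^*$. The failure is therefore caused by the anchoring.

It also persists under perturbation. With $z_n=(n+1)(x_n-a_1)$, the rescaled maps tend to $z\mapsto(-1+\frac85\|z\|,0)$, which sends $B(0,\frac32)$ into $B(0,\frac75)$. By (1.2), there is $N$ such that $B(0,\frac32)$ is invariant for $n\ge N$, uniformly for all nearby data, weights and anchors. Since $\|z_N\|\le1$ in the unperturbed problem, continuity shows that all nearby problems and starting points fail as well.

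**Example 3.3.** Let the data be uniform on the unit disc, and let $r_0=\|u\|\ge1$. The function $\Phi$ is radial, and
$$
\Delta\Phi(x)=\mathbb E\|x-a_1\|^{-1}\le\mathbb E\|a_1\|^{-1}=2 .
$$
Its radial derivative therefore satisfies $\Phi'(t)\le t$. With $t=r_0-r$, we get $H(r)=\Phi'(t)(1/t+1/r)\le r_0/r$. Consequently
$$
\Lambda\ge\frac2\pi\int_{r_0-1}^{r_0}\frac r{r_0}\,dr=\frac{2r_0-1}{\pi r_0}\ge\frac1\pi .
$$
As $m\to\infty$, the probability that a false limit exists tends to $1-\exp(-\Lambda)>0.27$. For the unit ball in $\mathbb R^3$, the same probability is $O(1/m)$.

**Remark 3.1.** Theorem 2.3 counts false limits. It does not give the probability of reaching one from a prescribed starting point. The size of the basins is governed by the angle $\theta^-$ of Theorem 2.2.

## 4. Conclusions

On the Weiszfeld mapping, the modified inertial Mann algorithms always converge under (D1)–(D3), but they do not in general select the nearest fixed point. In the Halpern case, and apart from a null set of anchors, their false limits are exactly the non-optimal data points on the proximal path of the anchor. These points can attract open sets. For large random problems they occur with positive limiting probability in the plane and disappear in higher dimensions. We have not decided the borderline cases $\theta=\theta^\pm$ and $f(a)=a$ in general, and the measure-zero statement is proved only without inertia.
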